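# One Inversion: A Simpler Proof of the Path-Compatible Risk Theorem

Claude

*Autonomous unpublished manuscript*

**Scope.** This note reproves the main theorem of RELAY [1, Theorem S21] at full strength. The original proof controls its projection step by differentiating along a segment, extracting an angle inequality, and converting that into a distance inequality. Here one explicit competitor and a one-line identity replace all three steps. No lemma of [1] and no theorem on convex projections is assumed. None of the hypothetical experimental values in [1] is used.

**Reading map.** Section A fixes the model. Section B contains the entire proof and compares it with earlier arguments. Section C covers the variance formula and audits that accompany the theorem. Section D gives two refinements. Labels beginning with S refer to [1].

**Contents**

A. Formal Setup and the Compatible Target
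B. Risk Calibration by Inversion
C. Teacher Variance and Reference Audits
D. Estimated Weights and Inexact Projections

## A. Formal Setup and the Compatible Target

### A.1. Conditioning and notation

Expectations are conditional on the training design and on the selector and calibrator cohorts. The selected path $\pi$, the warm start, and the weight $\rho\in[0,1]$ are therefore constants. With $n$ problems and $T$ windows, put $N=nT$. For real $N\times N$ matrices, write

$$
\langle X,Y\rangle=N^{-2}\operatorname{tr}(X^\top Y),\qquad \|X\|^2=\langle X,X\rangle .
$$

The unnormalized Frobenius norm is $\|\cdot\|_F$.

### A.2. The donor and teacher model

**Assumption 1 (Bounded donor features).** A donor supplies a random matrix $Z\in\mathbb R^{N\times p}$ whose rows have norm at most one. Its mean is $M$.

Let $P$ be a fixed $n\times n$ orthogonal projector and $\mathcal P=I_T\otimes P$. The population kernel is $K=\mathcal PMM^\top\mathcal P$.

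The path $\pi$ maps the $T$ windows onto $L$ reasoning steps. Let $R$ be its $T\times L$ incidence matrix and $H^0$ the stacked warm-start states. Define

$$
W=[R(R^\top R)^{-1}R^\top]\otimes P,\qquad F=(R\otimes P)H^0,\qquad G=FF^\top,\qquad K_\pi=WKW .
$$

Multiplying the Kronecker factors gives

$$
W=W^\top=W^2,\qquad W\mathcal P=W,\qquad WGW=G. \tag{1}
$$

Nothing else about the path is used. Call $X$ *compatible* if $WXW=X$. The admissible kernels form the compact convex set

$$
\mathcal C=\{X\succeq0:\ WXW=X,\ \operatorname{tr}X\le N\}.
$$

**Assumption 2 (Unbiased teacher).** The teacher $B$ is a square-integrable random $N\times N$ matrix with $\mathbb EB=K_\pi$.

In [1], this is ensured by building $B$ from a third, independent cohort.

**Table 1. The quantities in the theorem.**

| Symbol | Definition | Meaning |
|---|---|---|
| $a$ | $\lVert G-K_\pi\rVert^2$ | Anchor mismatch |
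| $v$ | $\mathbb E\lVert B-K_\pi\rVert^2$ | Teacher risk |
| $c$ | $\lVert K-K_\pi\rVert^2$ | Temporal-repetition floor |
| $A_\rho$ | $(1-\rho)G+\rho B$ | Unprojected target |
| $\tilde K$ | The point of $\mathcal C$ nearest to $A_\rho$ | Projected target |
| $\rho^*$ | $a/(a+v)$ | Oracle weight |

If $a=v=0$, both $\rho^*$ and $av/(a+v)$ are read as zero.

## B. Risk Calibration by Inversion

### B.1. A single competitor

**Lemma 1 (Inversion in a sphere).** *Let $x,y$ be vectors in a real inner-product space. If no point $ty$ with $0\le t\le1$ is strictly nearer to $x$ than $y$ is, then $\|y\|\le\|x\|$.*

*Proof.* Otherwise $x\ne y$ and $t=\|x\|^2/\|y\|^2$ lies in $[0,1)$. Since $\|x\|^2=t\|y\|^2$ and $t^2\|y\|^2=t\|x\|^2$,

$$
\|x-ty\|^2=t\|y\|^2-2t\langle x,y\rangle+t\|x\|^2=t\|x-y\|^2<\|x-y\|^2, \tag{2}
$$

a contradiction. $\square$

For $x\neq0$, the point $ty$ is the inverse of $y$ in the sphere through $x$ centered at the origin. The triangles $(0,x,y)$ and $(0,ty,x)$ are similar, and the second is smaller. The equality in Eq. (2) is classical. It is a rescaled form of the symmetry lemma used to construct the Poisson kernel [2, Ch. 1].

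### B.2. The risk theorem

**Theorem 2 (Path-compatible risk; Theorem S21 of [1]).** *Under Assumptions 1 and 2,*

$$
\begin{aligned}
\mathbb E\|\tilde K-K\|^2\ \le\ \mathbb E\|A_\rho-K\|^2
&=c+(1-\rho)^2a+\rho^2v\\
&=c+\frac{av}{a+v}+(a+v)(\rho-\rho^*)^2 .
\end{aligned} \tag{3}
$$

*Proof.* Put $x=A_\rho-K_\pi$, $y=\tilde K-K_\pi$, and $D=K-K_\pi$.

The matrix $K_\pi=(WM)(WM)^\top$ lies in $\mathcal C$, since its trace is $\|WM\|_F^2\le\|M\|_F^2\le\mathbb E\|Z\|_F^2\le N$. By convexity, $K_\pi+ty\in\mathcal C$ for $0\le t\le1$. None of these points is strictly nearer to $A_\rho$ than $\tilde K$ is, so Lemma 1 gives $\|y\|\le\|x\|$.

Since $WDW=0$, every compatible $X$ satisfies $\langle X,D\rangle=\langle WXW,D\rangle=\langle X,WDW\rangle=0$. Both $y$ and $\mathbb Ex=(1-\rho)(G-K_\pi)$ are compatible. Hence

$$
\mathbb E\|y-D\|^2=c+\mathbb E\|y\|^2\le c+\mathbb E\|x\|^2=\mathbb E\|x-D\|^2, \tag{4}
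$$

which is the inequality in Eq. (3). Finally, $x-\mathbb Ex=\rho(B-K_\pi)$, so

$$
\mathbb E\|x\|^2=\|\mathbb Ex\|^2+\mathbb E\|x-\mathbb Ex\|^2=(1-\rho)^2a+\rho^2v. \tag{5}
$$

The last two expressions in Eq. (3) both expand to $c+a-2a\rho+(a+v)\rho^2$. $\square$

Equation (3) contains the identity (S70) and the bound (S71) with their original constants, including the case $a=v=0$. The choice $W=\mathcal P$ also satisfies Eq. (1). It has $c=0$ and gives Theorem S7.

The proof in [1] also uses compatibility of every realization of $B-K_\pi$, which holds for its particular teacher. Equation (4) needs only the teacher's mean to be compatible.

### B.3. What is removed and what is inherited

The bias–variance calculation in Eq. (5) and the oracle weight are standard in linear shrinkage. See Ledoit and Wolf [3] for covariance matrices, and Utpala and Sriperumbudur [4] for Hilbert-valued U-statistics shrunk toward a fixed target. The orthogonal floor $c$ comes from [1, Lemma S20]. These ideas are retained, and each amounts to a vanishing cross term.

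The remaining step is the effect of the nonlinear projection, namely the classical inequality $\|y\|\le\|x\|$. Its standard proofs first establish an optimality condition and then deduce the comparison of distances.

**Table 2. Routes from minimality to $\lVert y\rVert\le\lVert x\rVert$.**

| Route | Use of minimality | Intermediate statement | Further step |
|---|---|---|---|
| Variational [1, Lemma S6], [5] | A derivative or a sufficiently small step | $\langle x-y,y\rangle\ge0$ | Expand $\lVert(x-y)+y\rVert^2$ |
| Synthetic [6] | An acute angle yields some nearer point | The angle at $y$ is not acute | Project onto the line through $0$ and $y$ |
| Strong convexity | Eq. (6) below, divided by $1-t$ | $t\lVert y\rVert^2+\lVert x-y\rVert^2\le\lVert x\rVert^2$ | Let $t\uparrow1$ |
| Lemma 1 | One explicit value of $t$ | None | None |

The third route is the closest. It rests on Stewart's identity,

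$$
\|x-ty\|^2-t\|x-y\|^2=(1-t)\bigl(\|x\|^2-t\|y\|^2\bigr). \tag{6}
$$

Lemma 1 chooses $t$ so that the last factor vanishes, which removes both the division and the limit. The other routes can also deliver the stronger inequality $\|y\|^2+\|x-y\|^2\le\|x\|^2$, but Theorem S21 discards the extra term.

The original proof is already short, and the simplification claimed here is the elimination of its first-order optimality argument. I do not know an earlier use of inversion for this purpose, although so elementary an observation may have been made before.

## C. Teacher Variance and Reference Audits

Theorem 2 does not depend on this section. The two results below complete the account of the teacher and its audit.

### C.1. Counting overlaps with one pair

Let $Z_1,Z_2,\dots$ be independent copies of $Z$, independent of the selector and calibrator. Set $h_{sr}=\tfrac12W(Z_sZ_r^\top+Z_rZ_s^\top)W$ and

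$$
m_0=\mathbb E\|h_{12}\|^2,\qquad m_1=\mathbb E\langle h_{12},h_{13}\rangle,\qquad m_2=\mathbb E\langle h_{12},h_{34}\rangle .
$$

**Proposition 3 (Exact teacher risk; Eq. (S65) of [1]).** *For $b\ge2$, the teacher $B=\binom b2^{-1}\sum_{s<r\le b}h_{sr}$ satisfies Assumption 2. Moreover, $m_2=\|K_\pi\|^2$ and*

$$
v=\frac{4(m_1-m_2)}{b}+\frac{2(m_0-2m_1+m_2)}{b(b-1)}. \tag{7}
$$

*Proof.* Each $h_{sr}$ with $s\ne r$ is bounded. Independence gives $\mathbb Eh_{sr}=K_\pi$ and $m_2=\|K_\pi\|^2$. By symmetry among donors,

$$
v=\mathbb E\|B\|^2-m_2=\mathbb E\langle h_{12},B\rangle-m_2 .
$$

One pair in $B$ equals $\{1,2\}$, exactly $2(b-2)$ pairs meet it in one donor, and the others are disjoint from it. Thus

$$
\tbinom b2v=(m_0-m_2)+2(b-2)(m_1-m_2)=2(b-1)(m_1-m_2)+(m_0-2m_1+m_2).
$$

Divide by $\binom b2$. $\square$

This is Hoeffding's overlap count [7]; see [4, Theorem 1] for the Hilbert-valued formula. It makes the orthogonal decomposition of [1, Section B.2] unnecessary for Eq. (7).

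### C.2. Audits from fresh donors

Condition now on all training cohorts, so that any two trained targets $Y_0,Y_1$ are fixed. From at least two fresh donors, form the pair average $B_{H,\pi}$ as in Proposition 3. Form $B_H$ in the same way with $\mathcal P$ in place of $W$. With at least four fresh donors, let $\hat m_2$ be the average of $\langle h_{sr},h_{s'r'}\rangle$ over distinct $s,r,s',r'$.

**Proposition 4 (Unbiased audits; Propositions S23 and S24 of [1]).** *With at least two and four reference donors, respectively,*

$$
\begin{aligned}
\mathbb E\bigl[\|Y_1\|^2-\|Y_0\|^2-2\langle Y_1-Y_0,B_H\rangle\bigr]&=\|Y_1-K\|^2-\|Y_0-K\|^2,\\
\mathbb E\bigl[\|Y_1\|^2-2\langle Y_1,B_{H,\pi}\rangle+\hat m_2\bigr]&=\|Y_1-K_\pi\|^2 .
\end{aligned} \tag{8}
$$

*Proof.* By Proposition 3, the means of $B_H$, $B_{H,\pi}$, and $\hat m_2$ are $K$, $K_\pi$, and $\|K_\pi\|^2$. Substituting them on the left gives the expansions of the squares on the right. $\square$

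This is the argument of [1], included for completeness.

## D. Estimated Weights and Inexact Projections

We return to the conditioning of Section A.

### D.1. The plug-in error is a convex combination

**Corollary 5 (Plug-in risk without a smallness condition).** *Suppose $a+v>0$. Let the calibrator supply estimates $\hat a,\hat v\ge0$, and put $\epsilon=\max(|\hat a-a|,|\hat v-v|)$. Take $\rho=\hat a/(\hat a+\hat v)$, or any $\rho\in[0,1]$ if both estimates vanish. Then*

$$
|\rho-\rho^*|\le\frac{\epsilon}{a+v},\qquad
\mathbb E\|\tilde K-K\|^2\le c+\frac{av+\epsilon^2}{a+v}. \tag{9}
$$

*Proof.* Since $\rho\hat v=(1-\rho)\hat a$,

$$
(a+v)(\rho-\rho^*)=\rho v-(1-\rho)a=\rho(v-\hat v)+(1-\rho)(\hat a-a).
$$

The right side is a convex combination of numbers in $[-\epsilon,\epsilon]$. This proves the first bound, and Eq. (3) gives the second. $\square$

For $W=\mathcal P$, this strengthens Theorem S9. Given error bounds $e_a,e_v$ for the two estimates, that theorem requires $e_a+e_v\le(a+v)/2$ and has $4(e_a+e_v)^2$ in place of $\epsilon^2$.

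### D.2. Why exact minimality is unnecessary

A derivative condition need not hold at an approximate minimizer, but comparison with one competitor still applies.

**Proposition 6 (Approximate projection).** *Fix $\kappa\ge1$. If a random $K'\in\mathcal C$ satisfies $\|A_\rho-K'\|\le\kappa\operatorname{dist}(A_\rho,\mathcal C)$ almost surely, then*

$$
\mathbb E\|K'-K\|^2\le c+\kappa^2\bigl[(1-\rho)^2a+\rho^2v\bigr]. \tag{10}
$$

*Proof.* Put $x=A_\rho-K_\pi$ and $y=K'-K_\pi$. If $\|y\|>\kappa\|x\|$, then $x\ne y$ and $t=\|x\|^2/\|y\|^2<\kappa^{-2}$. Since $K_\pi+ty\in\mathcal C$, Eq. (2) gives

$$
\kappa^2\operatorname{dist}(A_\rho,\mathcal C)^2\le\kappa^2t\|x-y\|^2<\|A_\rho-K'\|^2,
$$

contrary to the hypothesis. Thus $\|y\|\le\kappa\|x\|$ almost surely. As $y$ is compatible, the first equality in Eq. (4) still holds, and Eq. (5) finishes the proof. $\square$

At $\kappa=1$, this is the bound of Theorem 2. All of these results concern the risk of the distillation target. They make no claim about the accuracy of a trained student.
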